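\documentclass[english,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{notation}{Notation}
\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator{\sign}{sign}

\title{\LARGE \bf Exact tracking for unknown fully actuated mechanical systems\\ from the signs of the position errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that one bit per joint, the sign of the position error, is enough to make an unknown fully actuated mechanical system follow an unknown reference exactly, with a continuous torque. We assume that the inertia matrix is uniformly positive definite and bounded together with two derivatives, that the applied forces are globally Lipschitz, and that the reference has bounded velocity, acceleration and jerk. The signs are read continuously and without noise, and the torque is not limited. The basic controller is a filtered PID acting on the signs, with gains scheduled by one scalar state. Tuned from bounds on the problem and on the initial velocity and acceleration errors, it converges within a time independent of the initial position error. A restart rule removes the need for these bounds. Given only the number of joints and a time $T$, we obtain one explicit controller that achieves exact tracking in finite time for every such plant, reference and initial state, and the error is nonzero for a total time of at most $T$. Near exact tracking, the basic controller has third order accuracy under sampling. The gains given by the proofs are very large.
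\end{abstract}

\section{Introduction}

A fully actuated mechanical system with $m$ degrees of freedom is described by
\begin{equation}
D(q)\ddot q+\Gamma(q,\dot q)=u+F(t,q,\dot q),\qquad
\Gamma=\dot D\dot q-\tfrac12\nabla_q\left(\dot q^TD\dot q\right). \label{eq:plant}
\end{equation}
Here $q\in\mathbb R^m$ is the position, $u\in\mathbb R^m$ is the torque and $D$ is the inertia matrix. The force $F$ collects gravity, springs, friction and external perturbations. The task is to follow a reference $r(t)$. For $c\ge1$, we say that the tracking problem is \emph{of class $c$} if
\begin{itemize}
\item $D$ is symmetric and $C^2$, $c^{-1}I\le D\le cI$, and its first and second derivatives are bounded by $c$;
\item $F$ is Lipschitz in $(t,q,\dot q)$ with constant $c$;
\item $|\dot r|\le c$, $|\ddot r|\le c$, and $\ddot r$ is Lipschitz with constant $c$.
\end{itemize}
Every rigid manipulator with revolute joints, viscous friction and a Lipschitz perturbation satisfies the first two conditions for some $c$. Along a motion, the error $y=q-r$ obeys
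\begin{equation}
M(t)\ddot y=u+\rho(t),\qquad M=D(q),\quad \rho=F-D\ddot r-\Gamma . \label{eq:error}
\end{equation}

For $m=1$, $M=1$ and $\rho$ with a known Lipschitz constant, Moreno \cite{Mor15} showed that the discontinuous integral controller
\begin{equation}
u=-k_1|y|^{1/3}\sign y-k_2|\dot y|^{1/2}\sign\dot y+z,\qquad \dot z=-k_3\sign y \label{eq:dic}
\end{equation}
with suitable gains gives $y=0$ in finite time with a continuous $u$. He also proposed an observer to replace $\dot y$. Related controllers exist for any relative degree \cite{LHC17,MM20}, and for first order systems with an uncertain input matrix \cite{MROF22}. For uncertain mechanical systems with several joints, an integrated sign is the basis of the RISE controllers \cite{XDQC04}, whose recent output feedback form gives exponential tracking from position measurements \cite{RISE26}. All these controllers, like those based on exact differentiators \cite{Lev03}, use at least the value of the error.

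Yet the part of (\ref{eq:dic}) that makes the tracking exact, the integrator, reads only $\sign y$. This suggests asking whether the whole controller can work from the signs, and whether it can do so for (\ref{eq:plant}) with no model. There are three obstacles. First, a fixed linear filter that turns $\sign y$ into a continuous torque produces a relay loop of relative degree at least three, whose equilibrium is unstable by Anosov's theorem \cite{Ano59,JRA99}. Second, the joints cannot be decoupled, since neither $D$ nor $q$ is known. Third, far from the reference the signs do not change, so the velocity and the Coriolis forces must be dealt with when nothing about them is observed.

Sign measurements have been studied in connection with the observability of linear systems \cite{KS93}, and with the practical tracking of scalar systems of relative degree two by a sampled, discontinuous control \cite{PMGC10}. In quantized control \cite{BL00,KPRS18} very few bits suffice, but there the quantizer is designed together with the controller. Our sensor is a fixed comparator.

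We answer both questions in the affirmative. With ideal comparators and no torque limit, a single controller achieves exact tracking in finite time, from every initial state, for all problems of all classes $c$ with $m$ joints. We know of no earlier result on exact tracking for (\ref{eq:plant}) with $m\ge2$ from signs, even with a known model.

The design borrows several ideas. Its error equations are those of a sliding observer \cite{SHM87}. Its gain is driven by a filtered relay signal, as in equivalent control adaptation \cite{UP13}, and acts by zooming \cite{BL00} and dynamic scaling \cite{Pra03}. A growing bandwidth supplies damping, as in prescribed time control \cite{SWHK17}. Unknown bounds are removed by switching through a list of controllers \cite{FB86}.

Section \ref{sec:controller} defines the controller and states the results, which are proved in Section \ref{sec:proof}. Section \ref{sec:example} discusses a two link arm, and Section \ref{sec:conclusion} lists the limitations.

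\begin{notation}
The Euclidean norm and the induced matrix norm are $|\cdot|$, and $|y|_1=\sum_j|y_j|$. The set $\Sign y$ consists of the $\sigma\in[-1,1]^m$ with $\sigma_j=\sign y_j$ whenever $y_j\neq0$. Relations involving derivatives hold almost everywhere.
\end{notation}

\section{Sign-Driven Integral Controller}
\label{sec:controller}

The only input of the controller is $\sigma\in\Sign y$. It has two parameters, $\gamma\ge2m$ and $\lambda\ge1$, and we put
\[
\mu=\gamma^4,\qquad \nu=\gamma^7,\qquad a=\gamma^{-14},\qquad \delta=\tfrac1{10}.
\]
Its states are $v_0,v_1,w,z\in\mathbb R^m$ and a scale $\theta\ge0$. The scale determines a bandwidth and four gains,
\[
\omega=\lambda\max\{\theta,\theta^{-1}\},\qquad g_i=a\min\{1,\theta^3\}\,\omega^i,\quad i=0,1,2,3 .
\]
Thus $g_i=a\lambda^i\theta^{3-i}$ for $\theta\le1$, and $g_i=a\lambda^i\theta^i$ for $\theta\ge1$. The control law is
\begin{equation}
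\begin{aligned}
u&=v_2+z, &\qquad v_2&=-2\nu\omega v_1-\nu^2\omega^2v_0,\\
\dot v_0&=v_1+g_1\sigma, & \dot w&=\mu\omega(\theta\sigma-w),\\
\dot v_1&=v_2+2g_2\sigma, & \dot\theta&=\omega\theta\,\varphi(w/\theta),\\
\dot z&=-g_3\sigma, & \varphi(p)&=\gamma\max\{0,|p|-\tfrac14\}-\delta .
\end{aligned}\label{eq:ctrl}
\end{equation}
For frozen $\theta$, and with Laplace variable $\mathsf s$, this is the filtered PID
\[
u=-\left[\frac{(1+4/\nu)g_1\mathsf s+2g_2}{(1+\mathsf s/(\nu\omega))^2}+\frac{g_3}{\mathsf s}\right]\sigma .
\]
The vector $p=w/\theta$ is a short time average of $\sigma$. The scale grows when some sign persists, and it shrinks when all signs alternate evenly. At $\theta=0$ the P and D actions disappear, and only the integrator of (\ref{eq:dic}) is left.

To give a meaning to (\ref{eq:ctrl}) at $\theta=0$, let
\[
\eta_0=\nu v_0/g_0,\qquad \eta_1=v_1/g_1,\qquad Q=|\eta_0|^2+|\eta_0+\eta_1|^2 .
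\]
The state $(\theta,w,v_0,v_1)$ lives in the closed set
\[
\mathcal K=\{\theta>0,\ |p|\le\sqrt m,\ Q\le64m\}\cup\{0\},
\]
whose invariance is checked in Lemma \ref{lem:wellposed}. At $0\in\mathcal K$ we use Filippov's convexification of the limit values of the vector field. It gives $v_2=0$ and
\begin{equation}
\dot v_0=\dot v_1=0,\quad \dot z=-a\lambda^3\sigma,\quad \dot w=\mu\lambda(\sigma-p),\quad \dot\theta=\lambda f, \label{eq:apex}
\end{equation}
for some $p$ and $f$ with $|p|\le\sqrt m$ and $\varphi(p)\le f\le\bar\varphi:=\gamma(\sqrt m-\frac14)-\delta$. Solutions need not be unique, and our statements hold for all maximal solutions. The distance to exact tracking is measured by
\[
N=\theta+|y|^{1/3}+|\dot y|^{1/2}+|z+\rho| .
\]
When $N=0$ we have $q=r$, $\dot q=\dot r$, $v_0=v_1=w=0$ and $u=z=-\rho$.

\begin{theorem}\label{th:basic}
For all $m$ and $c$ there is $\gamma_0\ge2m$ such that the following holds for $\gamma\ge\gamma_0$, $\lambda\ge\gamma^{14}$ and every problem of class $c$ under the control (\ref{eq:ctrl}).
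\begin{itemize}
\item[(a)] Exact tracking is finite time stable. There is $\Lambda=\Lambda(m,c,\gamma,\lambda)$ such that $N(t_0)\le1/\Lambda$ implies $N(t)\le\Lambda N(t_0)$ for all $t\ge t_0$, and $N(t)=0$ for all $t\ge t_0+\Lambda N(t_0)$.
\item[(b)] Suppose that at $t=0$
\[
\theta=1,\quad v_0=v_1=w=0,\quad |\dot y|\le a\lambda,\quad |\ddot y|\le a\lambda^2 .
\]
Then, whatever $y(0)$ is, the solution exists on $[0,\infty)$, the torque is continuous, and $N(t)=0$ for all $t\ge\gamma/\lambda$. Moreover, $\theta\le\exp\left(\gamma^{16}(1+|y(0)|)\right)$ at all times. \hfill$\blacksquare$
\end{itemize}
\end{theorem}

With $z(0)=0$ and $\lambda$ large, part (b) covers any bounded set of initial states of a given plant. If $F$ is bounded in $q$, as gravity is for revolute joints, one value of $\lambda$ covers all initial positions and a prescribed ball of initial velocities. The inertia matrix need not be close to a known or to a diagonal matrix.

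The controller can also recognize its own success, because $\theta$ can vanish on an interval only if the tracking is exact there. We use this to remove the knowledge of $c$ and of the initial state. Choose $T\in(0,1]$ and $\gamma_1\ge2m$. Set $B_1=2$ and, for $j\ge1$,
\begin{equation}
\begin{gathered}
\gamma_j=\gamma_1+j-1,\qquad T_j=2^{-j-1}T,\qquad \lambda_j=\gamma_j^{14}B_j/T_j,\\
\Theta_j=2\exp\left(\gamma_j^{16}(1+B_j)\right),\qquad B_{j+1}=(\lambda_j\Theta_j)^{13}.
\end{gathered}\label{eq:schedule}
\end{equation}
The \emph{restarted controller} works in stages. Stage $j$ runs (\ref{eq:ctrl}) with $(\gamma,\lambda)=(\gamma_j,\lambda_j)$. It starts at a time $t_j$ with $\theta=1$, $v_0=v_1=w=0$ and $z$ equal to the current torque. For the first stage, $t_1=0$ and $z=0$. The stage is inspected at the times $t_j+iT_j$, $i=2,3,\dots$, and it passes an inspection if $\theta$ was identically zero during the preceding period of length $T_j$. It ends, and the next stage starts, as soon as it fails an inspection or $\theta$ reaches $\Theta_j$.

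\begin{theorem}\label{th:universal}
Fix $m$, $T\in(0,1]$ and $\gamma_1\ge2m$. For every $c$, every problem of class $c$ and every $(q(0),\dot q(0))$, the restarted controller has the following properties.
\begin{itemize}
\item[(a)] The solution exists on $[0,\infty)$, there are finitely many stages, and the torque is continuous.
\item[(b)] After a finite time, $q(t)=r(t)$ for all $t$.
\item[(c)] The set $\{t\ge0:\ q(t)\ne r(t)\}$ has measure at most $T$.
\item[(d)] If $\gamma_1\ge\gamma_0(m,c)$, then $q(t)=r(t)$ for all $t\ge T$. \hfill$\blacksquare$
\end{itemize}
\end{theorem}

For (a)--(c) one may take $\gamma_1=2m$, so that the number of joints is the only information about the plant used in the design. Part (d) says that knowledge of $c$ gives a prescribed settling time, valid for all initial states.

For $\theta\le1$ the equations (\ref{eq:ctrl}) are homogeneous of degree $-1$. The weights are $3$ for $y,v_0$, $2$ for $\dot y,v_1$, and $1$ for $\theta,w,z+\rho$. They agree with those of (\ref{eq:dic}), and they lead locally to the orders of precision anticipated in \cite{Mor15} for measurements of the full error.

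\begin{theorem}\label{th:accuracy}
In the setting of Theorem \ref{th:basic}, let (\ref{eq:ctrl}) receive $\sigma(t)\in\Sign\left(y(t-d(t))+n(t)\right)$, where $0\le d\le\tau$ and $|n|\le\bar n$. Put $\Delta=\max\{\tau,\bar n^{1/3}\}$. There are $\iota,\Lambda>0$, depending only on $m,c,\gamma,\lambda$, with the following property. If $\Delta\le\iota^2$ and $N\le\iota$ on $[t_0-\tau,t_0]$, then $N\le\Lambda\Delta$ after a finite time. \hfill$\blacksquare$
\end{theorem}

In particular, near exact tracking, one bit per joint every $\tau$ seconds gives $|y|=O(\tau^3)$ and $|\dot y|=O(\tau^2)$.

\section{Lyapunov Analysis of the Closed Loop}
\label{sec:proof}

The letter $C$ denotes positive constants that depend only on $m$ and $c$. The letter $\Lambda$ denotes constants that may also depend on $\gamma$ and $\lambda$. Both may change from line to line. Since $\Gamma$ is quadratic in $\dot q$, differentiation of $M$ and $\rho$ in (\ref{eq:error}) gives
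\begin{equation}
|\dot M|\le C(1+|\dot y|),\qquad |\dot\rho|\le C(1+|\dot y|)^3+C(1+|\dot y|)|\ddot y| . \label{eq:growth}
\end{equation}

\subsection{Scaled variables}

On an interval where $\theta>0$ we use the time $s$ defined by $ds=\omega\,dt$, and a prime denotes $d/ds$. Write $f=\varphi(p)$ and $\alpha=f+\delta\ge0$. Then $\theta'=f\theta$ and $g_i'=\kappa_ifg_i$, where
\[
(\kappa_0,\kappa_1,\kappa_2)=(3,2,1)\ \text{ if }\theta\le1,\qquad
(\kappa_0,\kappa_1,\kappa_2)=(0,1,2)\ \text{ if }\theta>1 .
\]
The choice at $\theta=1$ is immaterial, as $f=0$ almost everywhere on that level. Since $v_2=-\nu g_2(\eta_0+2\eta_1)$, the filters become
\begin{equation}
\begin{gathered}
p'=\mu(\sigma-p)-fp,\qquad \eta_0'=\nu(\eta_1+\sigma)-\kappa_0f\eta_0,\\
\eta_1'=-\nu(\eta_0+2\eta_1)+2\sigma-\kappa_1f\eta_1 .
\end{gathered}\label{eq:filters}
\end{equation}

\begin{lemma}\label{lem:wellposed}
Let $\gamma\ge2m$. From every initial state with $(\theta,w,v_0,v_1)\in\mathcal K$ the closed loop has a solution, which can be continued as long as it is bounded. The torque is continuous, $|v_2|\le C\nu g_2$ and $|f|\le\gamma\sqrt m$. If $\theta\equiv0$ on an interval of positive length, then $N\equiv0$ there.
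\end{lemma}

\begin{IEEEproof}
Let $\theta>0$, and let $\sigma$ be any measurable signal with values in $[-1,1]^m$. If $|p|>\sqrt m$ then $f>0$, and $|p|$ decreases by (\ref{eq:filters}). So $|p|\le\sqrt m$ is preserved, and with it $|f|\le\gamma\sqrt m$. With $\chi=\eta_0+\eta_1$,
\begin{align*}
\tfrac12Q'={}&-\nu\left(|\eta_0|^2-\eta_0^T\chi+|\chi|^2\right)+\left(\nu\eta_0+(\nu+2)\chi\right)^T\sigma\\
&-f\left(\kappa_0|\eta_0|^2+\kappa_1|\chi|^2+(\kappa_0-\kappa_1)\eta_0^T\chi\right)\\
\le{}&-\tfrac\nu2Q+2\nu\sqrt{mQ}+4\gamma\sqrt m\,Q\le-\tfrac\nu4Q+2\nu\sqrt{mQ}.
\end{align*}
Hence $Q\le64m$ is preserved as well. On $\mathcal K$ we have $|v_2|\le C\nu g_2$, so $v_2$ is continuous also at $\theta=0$.

With $t$ added as a state, the closed loop is a differential inclusion on a closed set. Its right hand side is upper semicontinuous, with nonempty compact convex values. By the viability theorem \cite[Ch.~4]{AC84}, solutions exist if at each point some admissible velocity lies in the contingent cone of the set. For $\theta>0$ this follows from the invariance just proved, applied with constant $\sigma$. For $\theta=0$, take $p=\sigma$ and $f=\bar\varphi$ in (\ref{eq:apex}). This velocity points along the $\theta$ axis, which lies in $\mathcal K$.

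Finally, let $\theta\equiv0$ on an interval. Then $w\equiv0$, and (\ref{eq:apex}) gives $p=\sigma$ and $\varphi(\sigma)\le0$. Thus $|\sigma|<1$, which forces $y=0$. It follows that $\dot y=\ddot y=0$ and $z+\rho=0$.
\end{IEEEproof}

The next three lemmas concern (\ref{eq:ctrl}) together with $M\ddot y=u+\rho$, for any locally Lipschitz $\rho(t)$ and any locally Lipschitz symmetric $M(t)$ with $c^{-1}I\le M\le cI$. For $\theta>0$ define
\[
\zeta=\frac{y-M^{-1}v_0}{g_0},\qquad \xi_1=\frac{M\dot y-v_1}{g_1},\qquad \xi_2=\frac{z+\rho}{g_2},\qquad \xi=(\xi_1,\xi_2).
\]
The large signal $v_2$ cancels in their derivatives, and we obtain
\begin{equation}
\begin{aligned}
\zeta'&=M^{-1}(\xi_1-\sigma)-\kappa_0f\zeta+d_0, &\quad d_0&=-(M^{-1})'\eta_0/\nu,\\
\xi_1'&=\xi_2-2\sigma-\kappa_1f\xi_1+d_1, & d_1&=M'M^{-1}(\xi_1+\eta_1),\\
\xi_2'&=-\sigma-\kappa_2f\xi_2+d_2, & d_2&=\dot\rho/g_3,\\
\sigma&\in\Sign(\zeta+e), & e&=M^{-1}\eta_0/\nu .
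\end{aligned}\label{eq:scaled}
\end{equation}
A \emph{slow arc} is a piece of a solution, parametrized by $s\in[0,S)$ with $S\le\infty$, on which $\theta>0$ and
\begin{equation}
|\dot M|\le\varepsilon\omega,\qquad |\dot\rho|\le\varepsilon g_3,\qquad\text{where } \varepsilon=\gamma^{-6}. \label{eq:slow}
\end{equation}
Statements about a slow arc refer only to times in $[0,S)$. Put $Z=1+|\xi|$. On a slow arc,
\[
|M'|+|e|+|d_0|+|d_2|\le C\varepsilon,\qquad |d_1|\le C\varepsilon Z .
\]

We record three facts about slow arcs, valid for $\gamma$ large. Let $h=\gamma^{-3}$. We have $|\xi'|\le C\gamma Z$ and $|\zeta_j'+\kappa_0f\zeta_j|\le CZ$ for each component $\zeta_j$. So, for any times $s,s_a,s_b$ in an interval of length at most $h$, Gronwall's inequality gives
\begin{equation}
|\xi(s_a)-\xi(s)|\le C\gamma^{-2}Z(s),\qquad |\zeta_j(s_a)|\le2|\zeta_j(s_b)|+CZ(s)|s_a-s_b| . \label{eq:window}
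\end{equation}
Next, suppose that a component of the continuous function $\zeta+e$ has no zero on an interval, say $\sigma_j=1$ there. Then $p_j'\ge\mu(1-p_j)-\gamma m\ge\mu(\frac34-p_j)$. Since $p_j\ge-\sqrt m$, we get $p_j\ge\frac12$ after a time $h_0=\mu^{-1}\log(3+4\sqrt m)$. Therefore
\begin{equation}
\text{a component of $\zeta+e$ has no zero in $[s-h_0,s]$}\quad\Longrightarrow\quad \alpha(s)\ge\gamma/4 . \label{eq:alarm}
\end{equation}
At a zero of $\zeta_j+e_j$ we have $|\zeta_j|\le C\varepsilon$. As $h_0\le h$, (\ref{eq:window}) and (\ref{eq:alarm}) show that at each $s\ge h$
\begin{equation}
f\ge1\qquad\text{or}\qquad|\zeta|\le ChZ . \label{eq:dichotomy}
\end{equation}

\subsection{Two Lyapunov functions}

The first function controls $\xi$, however large the position error is. If all the signs alternate, the average of $\sigma$ is close to $\xi_1$, and the $\xi$ equations behave like a stable linear system. If they do not, the growth of the scale damps $\xi$.

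\begin{lemma}\label{lem:xi}
There are $\beta_0\in(0,\frac12)$ and $C_0\ge c$, depending only on $m$ and $c$, with the following property. For each $\beta\in(0,\beta_0]$, all sufficiently large $\gamma$ (depending on $m,c,\beta$), every slow arc and all $s\ge s_0\ge0$,
\begin{equation}
|\xi(s)|\le C_0\left(e^{-(s-s_0)/10}|\xi(s_0)|+\sqrt\beta\right). \label{eq:xibound}
\end{equation}
If $\theta\le1$ on the arc, then $X=|\zeta|+|\xi|$ satisfies
\begin{equation}
X(s)\le C_0\left(e^{-(s-s_0)/10}X(s_0)+1\right). \label{eq:Xbound}
\end{equation}
\end{lemma}

\begin{IEEEproof}
In this proof no constant $C$ depends on $\beta$. Let
\[
W=|\xi_1|^2-\xi_1^T\xi_2+|\xi_2|^2,\qquad \tfrac12|\xi|^2\le W\le\tfrac32|\xi|^2 .
\]
The derivative of $W$ in the direction $(\xi_2-2\sigma,-\sigma)$ is
\[
-\left(3|\xi_1|^2-2\xi_1^T\xi_2+|\xi_2|^2\right)+3\xi_1^T(\xi_1-\sigma)\le-\tfrac45W+3\xi_1^T(\xi_1-\sigma).
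\]
In the direction $(\kappa_1\xi_1,\kappa_2\xi_2)$ it is $3W\pm(|\xi_1|^2-|\xi_2|^2)$, which lies in $[W,5W]$ for both sets of weights. Since $f=\alpha-\frac1{10}$,
\[
W'\le-\left(\tfrac3{10}+\alpha\right)W+3\xi_1^T(\xi_1-\sigma)+C\varepsilon Z^2 .
\]
Integrate over $I=[s,s+h]$, using (\ref{eq:window}) and $\alpha\le C\gamma$. With $J=\int_I(\xi_1-\sigma)$ this gives
\begin{equation}
W(s+h)\le\left(1-\tfrac3{10}h\right)W(s)-W(s)\int_I\alpha+3\xi_1(s)^TJ+C\gamma^{-1}hZ(s)^2 . \label{eq:step}
\end{equation}
Let $I_-$ and $I_+$ be the first and last subintervals of $I$ of length $\beta h$. We distinguish two cases.

\emph{Case 1: every component of $\zeta+e$ has a zero in $I_-$ and a zero in $I_+$.} For $\gamma$ large, $\varepsilon\le\beta h$. By (\ref{eq:window}), $|\zeta|\le ChZ(s)$ on $I$, and $|\zeta|\le C\beta hZ(s)$ at both ends of $I$. The first line of (\ref{eq:scaled}) gives
\[
J=\left[M\zeta\right]_s^{s+h}+\int_I\left((\kappa_0fM-M')\zeta-Md_0\right).
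\]
Hence $|J|\le C(\beta+\gamma h+\varepsilon)hZ(s)\le C\beta hZ(s)$.

\emph{Case 2: some component has no zero in one of $I_-$, $I_+$.} For $\gamma$ large, $h_0\le\beta h/2$. Then (\ref{eq:alarm}) applies on the second half of that subinterval, and $\int_I\alpha\ge\gamma\beta h/8$. On the other hand $|J|\le ChZ(s)$, so
\[
3\xi_1(s)^TJ\le\beta hZ(s)^2+C\beta^{-1}hW(s).
\]
The last term is at most $W(s)\int_I\alpha$ once $\gamma\ge8C\beta^{-2}$.

In both cases (\ref{eq:step}) yields $W(s+h)\le(1-\frac3{10}h)W(s)+C\beta h(1+W(s))$. If $\beta_0$ is small, then
\[
W(s+h)\le\left(1-\tfrac15h\right)W(s)+C\beta h .
\]
We iterate this inequality, and use (\ref{eq:window}) on an initial interval shorter than $h$. The result is (\ref{eq:xibound}).

If $\theta\le1$ then $\kappa_0=3$, and $|\zeta|'\le-3f|\zeta|+CZ$. Since $f\ge-\delta$, either alternative in (\ref{eq:dichotomy}) gives $|\zeta|'\le-3|\zeta|+CZ$ for $s\ge s_0+h$. Together with (\ref{eq:xibound}), and with (\ref{eq:window}) on $[s_0,s_0+h]$, this proves (\ref{eq:Xbound}) after enlarging $C_0$.
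\end{IEEEproof}

Once $\xi$ is small, the position error moves roughly in the direction $-M^{-1}\sigma$. The function $\zeta^TM\zeta$ is not suitable for this motion, because $\zeta^TM'\zeta$ dominates its derivative when $\zeta$ is large. The norm $|\zeta|_1$ is not suitable either, because $\sigma_j$ need not be the sign of a small $\zeta_j$. We use the Moreau envelope \cite{Mor65} of $|\zeta|_1$ in the metric of the unknown inertia.

\begin{lemma}\label{lem:capture}
Let $\gamma$ be sufficiently large, depending on $m$ and $c$. For every slow arc with $|\xi(0)|\le2C_0$ there is $s_*\le C(1+|\zeta(0)|)$ such that
\[
f(s)=-\delta\quad\text{and}\quad X(s)\le1\qquad\text{for } s\ge s_* .
\]
The duration of the arc in the original time $t$ is at most $C/\lambda$.
\end{lemma}

\begin{IEEEproof}
We will fix $\beta$ in terms of $m$ and $c$. Until then, constants that depend on it are written $C_\beta$. Put $s_1=1+5\log(1/\beta)$. By (\ref{eq:xibound}), $|\xi|\le C$ on the arc, and $|\xi|\le C\sqrt\beta$ for $s\ge s_1$. From $|\zeta|'\le3\delta|\zeta|+C$ we get $|\zeta(s_1)|\le C_\beta(1+|\zeta(0)|)$.

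\emph{Position.} With $\ell=\gamma^{-5}$, define
\[
H=\max_{\pi\in[-1,1]^m}\left(\pi^T\zeta-\tfrac\ell2\pi^TM^{-1}\pi\right),\qquad |\zeta|_1-\tfrac12\ell cm\le H\le|\zeta|_1 .
\]
From now on $\pi$ is the maximizer. It is unique, so $H$ is a $C^1$ function of $(\zeta,M)$, and
\[
H'=\pi^T\zeta'-\tfrac\ell2\pi^T(M^{-1})'\pi .
\]
Optimality means that $(\tilde\pi-\pi)^T(\zeta-\ell M^{-1}\pi)\le0$ for all $\tilde\pi\in[-1,1]^m$. The choice $\tilde\pi=0$ gives $\pi^T\zeta\ge0$. Since $\sigma\in\Sign(\zeta+e)$, we have $(\sigma-\pi)^T(\zeta+e)\ge0$. The choice $\tilde\pi=\sigma$ therefore gives
\[
\ell(\sigma-\pi)^TM^{-1}\pi\ge(\sigma-\pi)^T\zeta\ge-2\sqrt m\,|e| .
\]
As $\varepsilon/\ell=1/\gamma$, it follows that $\pi^TM^{-1}\sigma\ge\pi^TM^{-1}\pi-C/\gamma$.

If $\pi$ is interior to the cube, then $\zeta=\ell M^{-1}\pi$ and $H\le\frac12\ell cm$. So $H>\frac12\ell cm$ implies $|\pi|\ge1$ and $\pi^TM^{-1}\pi\ge1/c$. The term $-\kappa_0f\pi^T\zeta$ is nonpositive if $f\ge0$, and by (\ref{eq:dichotomy}) it is at most $Ch$ if $f<0$. Hence, for $s\ge s_1$ and $H>\frac12\ell cm$,
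\begin{equation}
H'\le-\frac1c+C\left(\sqrt\beta+\gamma^{-1}\right)\le-\frac1{2c}, \label{eq:Hdot}
\end{equation}
provided that $\beta$ is small and $\gamma$ is large. Let $s_2=s_1+2cH(s_1)\le C_\beta(1+|\zeta(0)|)$. For $s\ge s_2$ we have $H\le\frac12\ell cm$. We replace $s_2$ by the first time in $[s_1,s_2]$ with this property, if the arc contains one. Then $|\zeta|\le\ell cm$ for $s\ge s_2$.

\emph{Average of the signs.} Let $b=p+\mu M\zeta$. The signal $\sigma$ cancels in its derivative:
\[
b'=-\mu b+\mu\left(\xi_1+\mu M\zeta-\mu^{-1}fp+(M'-\kappa_0fM)\zeta+Md_0\right).
\]
For $s\ge s_2$ the bracket has norm at most $C(\sqrt\beta+\gamma^{-1})$, since $\mu\ell=\gamma^{-1}$. Also $|b(s_2)|\le C$ and $|b-p|\le C/\gamma$. Therefore, for $s\ge s_*:=s_2+1$,
\begin{equation}
|p|+X\le C\left(e^{-\mu}+\sqrt\beta+\gamma^{-1}\right)\le\tfrac14 . \label{eq:psmall}
\end{equation}
We now fix $\beta$ so small that (\ref{eq:Hdot}) and (\ref{eq:psmall}) hold for all large $\gamma$. Then $f=-\delta$ and $X\le1$ for $s\ge s_*$.

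\emph{Duration.} An interval on which $f\ge\delta$ throughout, or $f=-\delta$ throughout, lasts at most
\[
\frac1\delta\int_0^\infty\frac{d\theta}{\theta\,\omega(\theta)}=\frac2{\delta\lambda}
\]
in the time $t$. This applies to $[s_*,S)$. It also applies to the set of $s\ge s_1$ with $H>1$, which is an interval by (\ref{eq:Hdot}), and on which $f\ge1$ by (\ref{eq:dichotomy}). By (\ref{eq:Hdot}) again, the rest of the arc has length at most $s_1+2c+1$ in the time $s$. Since $dt\le ds/\lambda$, the proof is complete.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{th:basic}}

The scaled variables are singular at $\theta=0$. The next lemma gives an estimate that is uniform down to this level, and shows that no solution can leave exact tracking.

\begin{lemma}\label{lem:local}
Let $\gamma$ be as in Lemma \ref{lem:capture}. There is $\Lambda_0=\Lambda_0(m,c,\gamma,\lambda)\ge1$ with the following property. If a solution satisfies
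\begin{equation}
\theta\le1,\qquad|\dot M|\le\varepsilon\lambda,\qquad|\dot\rho|\le\varepsilon a\lambda^3 \label{eq:localhyp}
\end{equation}
on $[t_0,t_1)$, then on that interval
\begin{equation}
N(t)\le\Lambda_0\left(N(t_0)+t-t_0\right), \label{eq:apriori}
\end{equation}
and $N(t)=0$ for $t\ge t_0+\Lambda_0N(t_0)$. The bound (\ref{eq:apriori}) holds for any measurable $\sigma$ with values in $[-1,1]^m$.
\end{lemma}

\begin{IEEEproof}
Put $R(t)=N(t_0)+t-t_0$. The derivatives of $\theta$ and $z+\rho$ are bounded by $\Lambda$, and $|\ddot y|\le\Lambda(\theta+|z+\rho|)$. Successive integration gives $\theta+|z+\rho|\le\Lambda R$, $|\dot y|\le\Lambda R^2$ and $|y|\le\Lambda R^3$. This is (\ref{eq:apriori}).

Suppose first that $\theta(t_0)>0$. Let $[t_0,t_*)$ be the maximal subinterval on which $\theta>0$. It is a slow arc, because $\omega\ge\lambda$ and $g_3=a\lambda^3$. The definitions of the scaled variables and of $\mathcal K$ give
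\begin{equation}
1+X\le\Lambda(N/\theta)^3,\qquad N\le\Lambda\theta(1+X). \label{eq:compare}
\end{equation}
Together with (\ref{eq:apriori}), this yields
\begin{equation}
(\log R)'=\frac\theta{\lambda R}\le\Lambda\frac\theta N\le\Lambda(1+X)^{-1/3}. \label{eq:logR}
\end{equation}
Let $\bar s$ be the first time at which $X\le2C_0$, or $\bar s=S$ if there is none. For $s<s_a<\bar s$, (\ref{eq:Xbound}) and $X(s_a)>2C_0$ imply $X(s)\ge e^{(s_a-s)/10}$. Hence $\bar s<\infty$ and $\int_0^{\bar s}X^{-1/3}ds\le30$. If $\bar s<S$, Lemma \ref{lem:capture} applies from $\bar s$ on, and gives $\dot\theta=-\delta\lambda$ and $X\le1$ for $s\ge\bar s+C$. By (\ref{eq:logR}), up to that moment $R\le\Lambda N(t_0)$, and so $\theta\le\Lambda N(t_0)$. In all cases we conclude that $t_*-t_0\le\Lambda N(t_0)$.

If $t_*<t_1$, then $\theta(t_*)=0$. Since $\theta$ is Lipschitz, $S=\int\lambda\theta^{-1}dt=\infty$. Thus $X\le1$ near $t_*$, and (\ref{eq:compare}) gives $N(t_*)=0$.

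If $\theta(t_0)=0<N(t_0)$, Lemma \ref{lem:wellposed} provides times with $\theta>0$ arbitrarily close to $t_0$, and we start from one of them. We have shown that $N$ has a zero in $[t,t+\Lambda N(t)]$ whenever this interval lies in $[t_0,t_1)$.

Suppose finally that $N$ becomes positive after a zero. Then there are $t_a<t_b$ with $N(t_a)=0$ and $N>0$ on $(t_a,t_b]$. For $t>t_a$ close to $t_a$, the interval $[t,t+\Lambda N(t)]$ lies in $(t_a,t_b]$ and contains a zero of $N$. This is a contradiction.
\end{IEEEproof}

We return to the plant (\ref{eq:plant}). Take $\gamma$ large, depending only on $m$ and $c$, and $\lambda\ge\gamma^{14}$.

\emph{Part (a).} While $N\le1$ we have $\theta\le1$, $|\dot y|\le1$ and $|\ddot y|\le C(1+\nu a\lambda^2)$. By (\ref{eq:growth}),
\[
\frac{|\dot M|}\lambda+\frac{|\dot\rho|}{a\lambda^3}\le C\left(\frac1\lambda+\frac1{a\lambda^3}+\frac\nu\lambda\right)\le C\gamma^{-7}\le\varepsilon .
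\]
So $N\le1$ implies (\ref{eq:localhyp}). As long as $N\le1$, Lemma \ref{lem:local} gives $N(t)\le\Lambda_0(1+\Lambda_0)N(t_0)$. Take $\Lambda=2\Lambda_0(1+\Lambda_0)$. If $N(t_0)\le1/\Lambda$, then $N$ never exceeds $\frac12$. The solution therefore exists for all $t\ge t_0$, and Lemma \ref{lem:local} proves the claim.

\emph{Part (b).} Let $[0,t_*)$ be the maximal interval on which the solution exists and $\theta>0$. At $t=0$,
\[
\zeta=\frac ya,\qquad\xi_1=\frac{M\dot y}{a\lambda},\qquad\xi_2=\frac{M\ddot y}{a\lambda^2},
\]
so $|\xi(0)|\le2C_0$. As long as (\ref{eq:slow}) holds, (\ref{eq:xibound}) gives $|\xi|\le C_1:=C_0(2C_0+1)$. Conversely, while $|\xi|\le C_1+1$ we have $|\dot y|\le Cg_1$ and $|\ddot y|\le C\nu g_2$. Recall that $g_0\le a$, $\omega\ge\lambda$ and $g_3\ge a\lambda^3$. Then (\ref{eq:growth}) gives
\[
\frac{|\dot M|}\omega\le C\left(\frac1\omega+g_0\right)\le C\gamma^{-14},\qquad
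\frac{|\dot\rho|}{g_3}\le C\left(\frac1{g_3}+g_0^2+\frac\nu\omega+\nu g_0\right)\le C\gamma^{-7}.
\]
Both are below $\varepsilon$ for large $\gamma$. This is the reason for capping $g_0$ at $a$: the Coriolis terms remain small in the scaled equations at every value of $\theta$. By continuity, $|\xi|$ never reaches $C_1+1$, and $[0,t_*)$ is a slow arc.

Lemma \ref{lem:capture} now gives $t_*\le C/\lambda\le\gamma/\lambda$. Since $\theta$ decreases after $s_*$, it also gives
\[
\log\theta\le\gamma\sqrt m\,s_*\le C\gamma\left(1+|y(0)|/a\right)\le\gamma^{16}(1+|y(0)|).
\]
Hence $\theta,w,v_0,v_1,\dot y$ and $\dot z$ are bounded on $[0,t_*)$. The solution continues beyond $t_*$, and so $\theta(t_*)=0$. As in Lemma \ref{lem:local}, $S=\infty$, and (\ref{eq:compare}) yields $N(t_*)=0$. By part (a), $N=0$ from then on. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:universal}}

An unsuccessful stage may inject much energy into the plant. We must show that the schedule (\ref{eq:schedule}) outgrows this effect, whatever $c$ is. Let $E=|y|+|\dot y|+|\ddot y|$.

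\begin{lemma}\label{lem:energy}
Let $u$ be continuous on an interval of length at most one that starts at $t_a$. If $B\ge1$, $E(t_a)\le B$ and $|u(t)-u(t_a)|\le B$ on the interval, then $E\le CB^4$ on it.
\end{lemma}

\begin{IEEEproof}
Equation (\ref{eq:plant}) gives $|u+F|\le CB^2$ at $t_a$. Since $F$ is Lipschitz,
\[
|u+F|\le C\left(B^2+|q-q(t_a)|+|\dot q|\right)
\]
on the whole interval. The kinetic energy satisfies $\frac d{dt}\left(\frac12\dot q^TD\dot q\right)=\dot q^T(u+F)$. So $V=B^4+|q-q(t_a)|^2+\dot q^TD\dot q$ obeys $\dot V\le CV$, and $V\le CB^4$. Thus $|y|+|\dot y|\le CB^2$, and (\ref{eq:plant}) gives $|\ddot y|\le CB^4$.
\end{IEEEproof}

The torque is continuous within a stage by Lemma \ref{lem:wellposed}, and at a restart by the choice of $z$. Therefore $E$ is continuous too. Put $G_j=\lambda_j\Theta_j\ge B_j$. During stage $j$ we have $\theta\le\Theta_j$, so $|v_2|\le CG_j^2$ and $|\dot z|\le CG_j^3$. Hence $u$ changes by at most $CG_j^3$ over any unit of time. By Lemma \ref{lem:energy}, the solution cannot escape during a stage.

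Suppose that stage $j$ ends at $t_{j+1}$. Let $t_a$ be the time of the last inspection it passed, or $t_a=t_j$ if it passed none. Then $t_{j+1}-t_a\le2T_j\le1$. If it passed an inspection, $E(t_a)=0$ by Lemma \ref{lem:wellposed}. So in either case $E(t_a)\le x_jB_j$, where
\[
x_j=\max\{1,E(t_j)/B_j\}.
\]
Lemma \ref{lem:energy} with $B=Cx_jG_j^3$ gives $E(t_{j+1})\le C_2x_j^4G_j^{12}$, for some $C_2=C_2(m,c)\ge1$. Since $B_{j+1}=G_j^{13}$,
\begin{equation}
x_{j+1}\le\max\{1,\,C_2x_j^4/B_j\}. \label{eq:recursion}
\end{equation}

Assume that there are infinitely many stages. From (\ref{eq:recursion}), $C_2x_{j+1}\le(C_2x_j)^4$, and thus $C_2x_j^4\le(C_2x_1)^{4^j}$. On the other hand $B_j\ge2^{13^{j-1}}$. Using (\ref{eq:recursion}) once more, we find that $x_j=1$ for all large $j$. Choose such a $j$ with $\gamma_j\ge\gamma_0(m,c)$. Then
\[
E(t_j)\le B_j\le\gamma_j^{-14}\lambda_j,\qquad\lambda_j\ge\gamma_j^{14},\qquad\gamma_j/\lambda_j\le T_j .
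\]
The class $c$ is invariant under time shifts, so Theorem \ref{th:basic}(b) applies at $t_j$. It gives $\theta<\Theta_j$ at all times, and $\theta=0$ from $t_j+T_j$ on. This stage never ends, which is a contradiction. Part (a) follows.

The last stage, with index $k$, passes all its inspections. By Lemma \ref{lem:wellposed}, $y=0$ on $[t_k+T_k,\infty)$, which is (b).

In any stage $j$, the error can be nonzero only during the first period and during the period in which the stage ends. The total time is at most $\sum_j2T_j=T$, which is (c).

Finally, let $\gamma_1\ge\gamma_0(m,c)$. Then Theorem \ref{th:basic}(a) applies to every stage, so a stage that passes one inspection never ends. Each stage $j<k$ therefore lasts at most $2T_j$, and $t_k+T_k\le T$. This proves (d). \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th:accuracy}}

We follow Levant's homogeneity argument \cite{Lev05}. We claim that there is $\iota\in(0,1)$ with the following property. If $0<\varrho\le\iota$, $\Delta\le\iota\varrho$ and $N\le\varrho$ on $[t_0-\tau,t_0]$, then
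\begin{equation}
\begin{aligned}
N&\le\Lambda_0(\Lambda_0+2)\varrho&&\text{on }[t_0,\,t_0+(\Lambda_0+1)\varrho],\\
N&\le\varrho/2&&\text{on }[t_0+\Lambda_0\varrho,\,t_0+(\Lambda_0+1)\varrho].
\end{aligned}\label{eq:contract}
\end{equation}
For small $\iota$ the first line follows from (\ref{eq:apriori}), because $N\le1$ implies (\ref{eq:localhyp}) for any $\sigma$.

Suppose that the second line fails along a sequence of problems and solutions with $\iota\to0$. Let $\varrho_1=1/(2\Lambda_0(\Lambda_0+2))$ and $k=\varrho/\varrho_1$, so that $k\to0$. Divide $t-t_0$, $\theta$, $w$, $z+\rho(t_0)$ and $\rho-\rho(t_0)$ by $k$. Divide $\dot y,v_1$ by $k^2$, and $y,v_0$ by $k^3$. The rescaled solutions satisfy the same equations on $[0,(\Lambda_0+1)\varrho_1]$, with $N(0)\le\varrho_1$, $N\le\frac12$ and (\ref{eq:localhyp}). They are uniformly bounded and uniformly Lipschitz.

Before rescaling, the argument of $\Sign$ differs from $y(t)$ by at most $\Lambda\varrho^2\tau+\bar n\le\Lambda\iota\varrho^3$. After rescaling, this difference tends to zero uniformly. A subsequence converges uniformly, together with its $M$ and $\rho$. By the convergence theorem for upper semicontinuous inclusions with compact convex values \cite[Ch.~1]{AC84}, the limit is a solution with $\sigma\in\Sign y$. By Lemma \ref{lem:local} it has $N=0$ on $[\Lambda_0\varrho_1,(\Lambda_0+1)\varrho_1]$. But each rescaled solution has $N>\varrho_1/2$ somewhere in that interval. This contradiction proves the claim.

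Now start with $\varrho=\iota$. Since $\tau\le\varrho$, we may apply (\ref{eq:contract}) repeatedly, each time replacing $t_0$ by $t_0+(\Lambda_0+1)\varrho$ and $\varrho$ by $\max\{\varrho/2,\Delta/\iota\}$. If $\Delta>0$, then $\varrho=\Delta/\iota$ after finitely many steps, and $N\le\Lambda\Delta$ from then on. If $\Delta=0$, the same iteration makes $N$ small, and Theorem \ref{th:basic}(a) applies. \hfill$\blacksquare$

\section{Example}
\label{sec:example}

Consider a planar arm with two revolute joints. Its inertia matrix is
\[
D(q)=\begin{bmatrix}J_1+2J_2\cos q_2&J_3+J_2\cos q_2\\ J_3+J_2\cos q_2&J_3\end{bmatrix},\qquad J_i>0,\quad J_3(J_1-J_3)>J_2^2 .
\]
Let $F$ consist of gravity, viscous friction and a Lipschitz load. The entries of $D$ and the gravity torques are trigonometric polynomials, and $\det D\ge J_3(J_1-J_3)-J_2^2>0$. With a sinusoidal reference, for instance, the problem is therefore of class $c$ for some $c$.

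The coupling between the joints is not a small effect. If both errors are positive, then $\sigma=(1,1)$, and the first component of $-D^{-1}\sigma$ is
\[
\frac{J_2\cos q_2}{\det D},
\]
which is positive for $|q_2|<\pi/2$. Pushing both joints towards the reference thus drives the first joint away from it. An argument that treats each joint as a scalar loop dominating the coupling fails here, whereas (\ref{eq:Hdot}) uses only the positive definiteness of $D$.

By Theorem \ref{th:universal}, the restarted controller with $m=2$, $\gamma_1=4$ and $T=1$ works for all such arms, whatever their masses, lengths, loads and initial states. It reads two comparators, and the error is nonzero for at most one unit of time. After a finite time its integrator holds
\[
z=D(r)\ddot r+\Gamma(r,\dot r)-F(t,r,\dot r),
\]
the exact inverse dynamics torque, although none of $D$, $F$ and $r$ was given to it.

\section{Conclusion}
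\label{sec:conclusion}

For fully actuated mechanical systems of the classes considered, discontinuous integral action gives global, finite time, exact tracking with a continuous torque without a model, without velocities and without the values of the position errors. Their signs suffice. The proof combines a quadratic function, which decreases under both scalings used by the controller, with a smoothed $\ell_1$ norm adapted to the unknown inertia.

These theorems establish what is possible, and they do not provide a practical tuning. The exponents of $\gamma$ are conservative, the transient torques can be extremely large, and we report no simulations. Coulomb friction and torque limits are not covered. The restart rule tests whether $\theta$ is exactly zero, so it is not meant for noisy sensors, and Theorem \ref{th:accuracy} concerns only the basic controller near exact tracking. How much of Theorem \ref{th:universal} survives under a torque limit remains open.

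\end{document}
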